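# Maximum entropy testing in dense ERGMs: sharp sample sizes and limit laws for the Lagrange multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Karmakar and Lahiry test a network model by maximizing the entropy of weights on $n$ observed graphs with $m$ vertices, subject to a constraint on a motif count. Their statistic is the Lagrange multiplier of this constraint. For dense exponential random graph models (ERGMs) they prove that it is consistent when the model is ferromagnetic and subcritical and $\log n\gg m^2$. They conjecture that it has a limit distribution.

We treat every dense ERGM, with coefficients of any sign and size, and alternatives on both sides. For $\log n\sim\kappa m^2$ we find the exact threshold $\kappa_1$ for consistency. Above a second threshold $\kappa_2$ the multiplier is asymptotically normal, and between the thresholds we obtain non-Gaussian stable laws. Under the null hypothesis, $n\gg m^2$ already gives asymptotic normality, and hence a calibrated two-sided test.

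## 1 Introduction

Suppose that $n$ independent networks on $m$ vertices are observed, and we ask whether the expected number of copies of a motif $H$ equals $h_0$. One can reweight the sample so that its mean count becomes $h_0$, and measure how strong a reweighting is needed. We study this procedure for large dense graphs.

### 1.1 Testing based on maximum entropy

Ghosh, Karmakar and Lahiry [11] choose the weights of maximal entropy and use the associated multiplier $\hat\lambda_n$ as a test statistic. Related tests for Euclidean data appear in [15].

In the dense regime, [11] assumes a ferromagnetic subcritical ERGM and $\binom m2=o(\log n)$. Such a sample contains every graph on $m$ vertices many times. Under these assumptions $\hat\lambda_n$ converges to a constant $\lambda^\circ$ [11, Theorem 3.8], and $m^2\hat\lambda_n\to0$ under the null [11, Theorem 3.9]. Limit distributions, two-sided tests and models outside the subcritical regime are left open there.

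### 1.2 Fluctuations in ERGMs

Central limit theorems for a motif count are known in subcritical ferromagnetic models [8], in low-temperature phases [23], and in the Dobrushin region and under small signed perturbations [16]. Critical models are studied in [17, 19]. Local limit theorems are known for motif counts in $G(m,p)$ [12, 2, 20] and for edges in subcritical ERGMs [9].

Under a fixed alternative, the multiplier is determined by counts of probability $e^{-cm^2}$. Graphs with such counts need not resemble any Erdős–Rényi graph, so these results do not settle the problem.

### 1.3 Connection to sums of random exponentials

Two thresholds enclosing a stable regime are a known feature of the random energy model [3] and of sums of random exponentials [1]. We take this picture, and the use of triangular arrays, from those works. Our first threshold is an instance of the principle of Chatterjee and Diaconis [6] that importance sampling needs a sample exponential in a relative entropy.

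The stable laws in [1, 3] rest on tail regularity that is assumed or explicit. Here it has to be proved, which is the main technical step.

**Our contributions.**

*Consistency.* For every ERGM we replace $\log n\gg m^2$ by the sharp condition on $\lim m^{-2}\log n$. Away from phase transitions we also give a necessary and sufficient condition that is valid at the threshold itself.

*Limit laws.* We prove Gaussian and stable limits, answering the conjecture in [11, Section 4]. Critical points, coexisting phases and non-constant optimal graphons are allowed.

*Testing.* We obtain a two-sided test with prescribed asymptotic level and known local power. It needs $n\gg m^2$ in general, and only $n\to\infty$ for the models of [11].

### 1.4 Outline of the paper

Section 2 gives background, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

### 1.5 Notations

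For a graph $F$, $v(F)$ and $e(F)$ count vertices and edges. We write $\mathcal T(F,G)$ for the number of unlabelled copies of $F$ in $G$, and $t(F,G)$ for the homomorphism density. The motif $H$ is a fixed simple graph with at least one edge.

Limits are taken as $n\to\infty$ with $m=m_n\to\infty$, and "whp" means with probability tending to one. The positive constants $c,C$ do not depend on $n$. We put $\varphi(t)=e^t/(1+e^t)$.

## 2 Background

### 2.1 Exponential random graph model

Fix simple graphs $T_1,\dots,T_K$ and **any** $\beta\in\mathbb R^K$, and let $T=\sum_k\beta_k\,t(T_k,\cdot)$. The graphs $G,G_1,\dots,G_n$ on $m$ labelled vertices are independent, with law
$$\mathbb P(G)\propto e^{m^2T(G)}.$$

### 2.2 Hypothesis testing via the MaxEnt principle

Let $h(G)=(\mathcal T(H,G)-h_0)/m^{v(H)-2}$ and $h_i=h(G_i)$. The weights of maximal entropy that give the $h_i$ mean zero are proportional to $e^{-\hat\lambda_nh_i}$, where
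$$\sum_{i=1}^nh_ie^{-\hat\lambda_nh_i}=0 .$$
The root exists and is unique if the $h_i$ take both signs. If they all vanish, set $\hat\lambda_n=0$. In the remaining cases set $\hat\lambda_n=+\infty$ if all $h_i\ge0$, and $\hat\lambda_n=-\infty$ if all $h_i\le0$. The population multiplier $\lambda_m$ is the root of $\mathbb E[he^{-\lambda h}]=0$.

Except in Section 3.4, we assume
$$\frac{|\mathrm{Aut}(H)|\,h_0}{m^{v(H)}}\to p_0^{e(H)}\ \text{ with } p_0\in(0,1),\qquad \frac{\log n}{m^2}\to\kappa\in[0,\infty].$$
The regime of [11] is $\kappa=\infty$.

### 2.3 Graph limits and large deviations

The space of graphons is compact in the cut metric, and $t(F,\cdot)$ is continuous on it for simple $F$ [18]. For bounded symmetric $V$,
$$t(F,W+\epsilon V)=t(F,W)+\frac\epsilon2\int V\,\nabla t(F,W)+O(\epsilon^2).$$
Here $\nabla t(F,W)(x,y)$ is the sum, over ordered pairs $(i,j)$ of adjacent vertices of $F$, of the density of $F-ij$ with $i,j$ pinned at $x,y$. We extend $\nabla$ linearly.

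Let $I(W)=\int[W\log W+(1-W)\log(1-W)]$. By [7] and Varadhan's lemma (see [5]), the graphon $W_G$ satisfies a large deviation principle with speed $m^2$ and lower semicontinuous rate
$$\mathcal I=\tfrac12I-T-\min(\tfrac12I-T).$$

For a sign $\varsigma\in\{\pm1\}$, put
$$X=\frac{\varsigma\,\mathcal T(H,G)}{m^{v(H)-2}},\qquad \chi=\frac{\varsigma\,t(H,\cdot)}{|\mathrm{Aut}(H)|},\qquad J(x)=\min\{\mathcal I(W):\chi(W)=x\}.$$
The function $J$ is lower semicontinuous, finite on the range of $\chi$, and infinite elsewhere. Since $X/m^2=\chi(W_G)+O(1/m)$, for $s_n\to s$ and closed $E$ we have
$$\mathbb E[e^{s_nX};X/m^2\in E]\le\exp\Big\{m^2\big(\sup_{x\in E}(sx-J(x))+o(1)\big)\Big\}.\tag{2.1}$$
The reverse inequality holds for open $E$. In particular,
$$m^{-2}\log\mathbb Ee^{sX}\to\Lambda(s):=\max_x\,(sx-J(x)).$$
Let $M(s)$ be the compact set of maximizers. Its convex hull is the subdifferential of $\Lambda$ at $s$.

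## 3 Main Results

### 3.1 Generalities

By Lemma 3.1 below, $\mathfrak g(\lambda)=\lim m^{-2}\log\mathbb Ee^{-\lambda h}$ has a unique minimizer $\lambda^\circ$, and $\lambda_m\to\lambda^\circ$. To treat both sides together, take $\varsigma=1$ if $\lambda^\circ\le0$ and $\varsigma=-1$ otherwise. Put
$$\theta=|\lambda^\circ|,\qquad z_m=\varsigma h_0/m^{v(H)-2},\qquad z=\lim z_m/m^2 .$$
Then $\mathfrak g(-\varsigma s)=\Lambda(s)-sz$, so $z$ lies in the convex hull of $M(\theta)$. Let $x_-\le z\le x_+$ be the nearest points of $M(\theta)$ on either side. Define
$$\mathcal K(s)=\max_{M(s)}J=s\Lambda'(s+)-\Lambda(s)\quad(s\ge0),\qquad \kappa_1=J(x_+),\qquad\kappa_2=\mathcal K(2\theta).$$

Since $\Lambda$ is strictly convex, $\mathcal K$ is strictly increasing. We have $\kappa_1\le\mathcal K(\theta)$, with equality unless $M(\theta)$ has two points in $[z,\infty)$. If $\mathfrak g$ is differentiable at $\lambda^\circ$, then $M(\theta)=\{z\}$ and
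$$\kappa_1=\mathcal K(\theta)=J(z)=-\mathfrak g(\lambda^\circ).$$

### 3.2 Consistency of the Lagrange multiplier

**Theorem 3.1.**

(a) *If $\kappa>\kappa_1$, then $\hat\lambda_n\xrightarrow{P}\lambda^\circ$. If $\kappa<\kappa_1$, there is $\epsilon>0$ such that $|\hat\lambda_n|>|\lambda^\circ|+\epsilon$ whp.*

(b) *Suppose that $H$ has two adjacent edges, $\lambda^\circ\ne0$, and $\mathfrak g$ is differentiable at $\lambda^\circ$. Then $\hat\lambda_n\xrightarrow{P}\lambda^\circ$ if and only if $n\,\mathbb P(X>z_m)\to\infty$.*

Thus, in case (b), the multiplier is consistent as soon as the root exists whp.

### 3.3 Limit laws for the Lagrange multiplier

**Theorem 3.2.** *If $\kappa>\kappa_2$, including $\kappa=\infty$, then*
$$\frac{\sqrt n\,(\hat\lambda_n-\lambda_m)}{\mathfrak s_m}\xrightarrow{d}\mathcal N(0,1),\qquad \mathfrak s_m^2=\frac{\mathbb E[h^2e^{-2\lambda_mh}]}{(\mathbb E[h^2e^{-\lambda_mh}])^2}.$$

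For $0<\alpha<2$, let $\mathcal S_\alpha$ be the totally skewed stable variable with
$$\log\mathbb Ee^{\mathrm it\mathcal S_\alpha}=\int_0^\infty(e^{\mathrm ity}-1-\mathrm ity\mathbf 1_{y\le1})\,\alpha y^{-\alpha-1}dy,$$
and let $\mathcal S_2$ be standard normal. Put $b=b(\kappa)=\max\{x:J(x)\le\kappa\}$.

**Theorem 3.3.** *Suppose that $H$ has two adjacent edges and $\lambda^\circ\neq0$.*

(a) *If $\kappa=\mathcal K(\alpha\theta)$ with $1<\alpha<2$, there are deterministic $a_n>0$ such that*
$$\frac{\varsigma(\hat\lambda_n-\lambda_m)}{a_n}\xrightarrow{d}\mathcal S_\alpha-\mathbb E\mathcal S_\alpha,\qquad\frac{\log a_n}{m^2}\to\theta b-\kappa-\Lambda(\theta)<0 .$$

(b) *For Lebesgue-almost every $\kappa\in(\mathcal K(\theta),\kappa_2)$, the derivative $J'(b)$ exists and is positive, and there are deterministic $a_n>0$ and $\lambda_n^*\to\lambda^\circ$ such that*
$$\frac{\varsigma(\hat\lambda_n-\lambda_n^*)}{a_n}\xrightarrow{d}\mathcal S_{\min(\alpha,2)},\qquad\alpha=J'(b)/\theta .$$

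**Remarks.**

1. If $\Lambda$ is differentiable on $[\theta,2\theta]$, part (a) covers every $\kappa\in(\kappa_1,\kappa_2)$, so $\kappa_2$ is sharp. Part (b) treats the intervals that $\mathcal K$ jumps over at first-order transitions.

2. Take triangles in $G(m,\frac12)$ and $p_0>\frac12$. Put $k(u)=\frac12(I(u)+\log2)$ and $g(u)=u^{-2}\log\frac u{1-u}$, which increases on $[\frac12,1)$. By [5, Theorem 4.1], $\Lambda(s)=\max_u(su^3/6-k(u))$ for $s\ge0$. Hence $\lambda^\circ=-g(p_0)$ and $\kappa_1=k(p_0)$. At $\kappa=k(u)\in(\kappa_1,\kappa_2)$, $u>\frac12$, the stable index is $g(u)/g(p_0)$. For $p_0=0.6$ we get $\kappa_1\approx0.010$ and $\kappa_2\approx0.110$.

3. Theorem 3.10 of [11] states a limit for $m^2(\hat\lambda_n-\lambda^\circ)$ whose denominator equals $-\mathfrak g'(\lambda^\circ)$. This vanishes, so the stated limit is undefined. Lemma C.1 shows instead that $\hat\lambda_n-\lambda_m=O_P(e^{-cm^2})$. On polynomial scales, $\hat\lambda_n-\lambda^\circ$ is therefore just the deterministic bias $\lambda_m-\lambda^\circ$.

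### 3.4 Goodness-of-fit test

Exponentially large samples are needed to estimate a nonzero $\lambda^\circ$, but not to test $\mathbb H_0:\mathbb Eh=0$. Let $\sigma_m^2=\operatorname{Var}h$, let $\hat\sigma_n^2$ be the sample variance of the $h_i$, and let $d_n=\sqrt n\,\mathbb Eh/\sigma_m$.

**Theorem 3.4.** *Assume either (i) $n/m^2\to\infty$, or (ii) $\mathbb E(h-\mathbb Eh)^4=O(m^4)$. If $d_n\to d\in\mathbb R$, then*
$$\sqrt n\,\hat\sigma_n\hat\lambda_n\xrightarrow{d}\mathcal N(d,1).$$
*If $d_n\to\pm\infty$, then $\sqrt n\,\hat\sigma_n\hat\lambda_n\xrightarrow{P}\pm\infty$.*

In ferromagnetic subcritical models, [10, Theorem 1] gives $\mathbb P(|h-\mathbb Eh|\ge t)\le2e^{-ct^2/m^2}$, as used in the proof of [11, Theorem 3.9]. So (ii) holds there.

Since $\sigma_m\ge cm$, the null conclusion $m^2\hat\lambda_n\xrightarrow{P}0$ holds in every ERGM once $n\gg m^2$. Under (ii) we have $\sigma_m\asymp m$, and this sample size is also necessary.

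**Test 3.1.** *Reject $\mathbb H_0$ if $\sqrt n\,\hat\sigma_n|\hat\lambda_n|$ exceeds the $1-\alpha_0/2$ quantile of $\mathcal N(0,1)$.*

Theorem 3.4 immediately gives the following.

**Corollary 3.1.** *Under (i) or (ii), Test 3.1 has asymptotic level $\alpha_0$. Its power tends to one whenever $|d_n|\to\infty$.*

### 3.5 Key technical ingredients

Write $\mathbb P_s\propto e^{sX}\mathbb P$. The following two lemmas hold for either sign $\varsigma$.

**Lemma 3.1.** *For large $m$, $\operatorname{Var}_sX\ge cm^2$, uniformly for $s$ in a compact set. Consequently $\Lambda$ is strictly convex, $\lambda^\circ$ is well defined, and $\lambda_m\to\lambda^\circ$.*

The next lemma is a constrained version of the Euler–Lagrange equation of [5].

**Lemma 3.2.** *Suppose $J(b)<\infty$ and $J(x)\ge J(b)+\tau(x-b)-o(|x-b|)$ as $x\to b$. Then every $W$ with $\chi(W)=b$ and $\mathcal I(W)=J(b)$ satisfies*
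$$W=\varphi\big(\nabla(T+\tau\chi)(W)\big)\quad\text{a.e.}$$
*Moreover, $b$ is interior to the range of $\chi$, and $J'(b)=\tau$. In particular, $J'=s$ on $M(s)$.*

The large deviation principle describes $X$ on the scale $m^2$. Stable limits require its tail on the scale $1$.

**Proposition 3.1.** *Let $H$ have two adjacent edges. Suppose $\tau=J'(b)>0$ exists and $J>J(b)$ on $(b,\infty)$. Let $u_n/m^2\to b$ and $\nu_n=\mathbb P(X-u_n\in\cdot\,)/\mathbb P(X>u_n)$.*

(a) *For every real $y$, $\nu_n(y,\infty)\to e^{-\tau y}$.*

(b) *Let $s_n\to s$. If $s>\tau$ and $b$ is the only maximizer of $sx-J(x)$ on $(-\infty,b]$, then*
$$\lim_{L\to\infty}\limsup_n\int_{y<-L}|y|e^{s_ny}\,\nu_n(dy)=0 .$$
*If $s<\tau$ and $b$ is the only maximizer on $[b,\infty)$, the same holds for the integral over $y>L$.*

## 4 Discussion

We give no limit law under alternatives for $\kappa\le\mathcal K(\theta)$, for $\kappa=\kappa_2$, or on the null set excluded in Theorem 3.3(b). Theorem 3.3 also excludes matchings. For a single edge $X$ is integer valued, and Proposition 3.1 is false.

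Several simultaneous motif constraints, as proposed in [11], remain to be studied. Their counts can be collinear to leading order, so Lemma 3.1 would need a replacement.

## References

1. G. Ben Arous, L. Bogachev, S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132 (2005).
2. R. Berkowitz. A local limit theorem for cliques in $G(n,p)$. arXiv:1811.03527.
3. A. Bovier, I. Kurkova, M. Löwe. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30 (2002).
4. S. Chatterjee, P. Dey. Applications of Stein's method for concentration inequalities. *Ann. Probab.* 38 (2010).
5. S. Chatterjee, P. Diaconis. Estimating and understanding exponential random graph models. *Ann. Statist.* 41 (2013).
6. S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28 (2018).
7. S. Chatterjee, S. R. S. Varadhan. The large deviation principle for the Erdős–Rényi random graph. *European J. Combin.* 32 (2011).
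8. X. Fang, S.-H. Liu, Q.-M. Shao, Y.-K. Zhao. Normal approximation for exponential random graphs. arXiv:2404.01666.
9. X. Fang, S.-H. Liu, Z. Su, X. Wang. Conditional central limit theorems for exponential random graphs. arXiv:2506.15159.
10. S. Ganguly, K. Nam. Sub-critical exponential random graphs: concentration of measure and some applications. arXiv:1909.11080.
11. S. Ghosh, R. N. Karmakar, S. Lahiry. Maximum entropy based testing in network models: ERGMs and constrained optimization. arXiv:2602.20844.
12. J. Gilmer, S. Kopparty. A local central limit theorem for triangles in a random graph. *Random Structures Algorithms* 48 (2016).
13. B. Gnedenko, A. Kolmogorov. *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley, 1954.
14. F. Götze, H. Sambale. Second order concentration via logarithmic Sobolev inequalities. *Bernoulli* 26 (2020).
15. G. Imbens, R. Spady, P. Johnson. Information theoretic approaches to inference in moment condition models. *Econometrica* 66 (1998).
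16. H.-L. Liu, S.-H. Liu, D. Lu. Fluctuations of subgraph counts in exponential random graphs. arXiv:2610.28078.
17. S.-H. Liu, Q.-M. Shao, H. Shi, J.-Y. Xu. Critical fluctuations in the edge–triangle exponential random graph models. arXiv:2610.41781.
18. L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
19. J.-S. Miao, Y.-K. Zhao. Quantitative non-Gaussian and Gaussian approximation for exponential random graphs in the single-phase critical regime. arXiv:2611.05318.
20. A. Sah, M. Sawhney. Local limit theorems for subgraph counts. arXiv:2006.11369.
21. J. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12 (1985).
22. B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36 (1965).
23. V. Winstein. Quantitative central limit theorems for exponential random graphs. arXiv:2507.10531.

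## Appendix A. Notational Preliminaries

Write $X_i=X(G_i)$, $\hat\theta_n=-\varsigma\hat\lambda_n$, $\theta_m=-\varsigma\lambda_m$ and $f_s=m^2T+sX$.

We identify a graph with its edge indicators $\mathbf x=(x_e)$ and extend functions of graphs multilinearly to $[0,1]^{\binom m2}$. If a set $R$ of edges spans $v(R)$ vertices, then $O(m^{v(F)-v(R)})$ maps from $V(F)$ cover those vertices. Hence, for bounded $s$,
$$|\partial_RX|+|\partial_Rf_s|\le Cm^{2-v(R)}.\tag{A.1}$$
All derivatives of $\varsigma X$ are nonnegative. Discarding non-injective maps shows that, at a graph $G$, the derivatives $\partial_eX$ and $\partial_ef_s$ are within $O(1/m)$ of the values of $\nabla\chi(W_G)$ and $\nabla(T+s\chi)(W_G)$ on the cell of $e$.

## Appendix B. Proof Outline

The sample reaches the values $x$ of $X/m^2$ with $J(x)<\kappa$ and misses those with $J(x)>\kappa$. This gives $\kappa_1$. Above $\mathcal K(\theta)$ the estimating equation can be linearized, which leaves an i.i.d. sum governed by the tail of $X$ near $bm^2$ (Appendix C).

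To describe that tail, we condition on all edges outside a small family of stars. After tilting, the stars are almost independent, and the quadratic part of $X$ within each star removes lattice effects. The resulting local limit theorem makes the conditional tail exponential. Lemma 3.2 shows that its exponent is close to $J'(b)$ for every relevant conditioning (Appendix D).

## Appendix C. Proofs of the main Theorems

### Proof of Theorem 3.1

(a) Put $g^\circ=\Lambda(\theta)-\theta z$ and
$$\hat g(s)=m^{-2}\log\frac1n\sum_ie^{s(X_i-z_m)}.$$
This function is convex, and Markov's inequality gives $\hat g(\theta)\le g^\circ+o_P(1)$.

If $J(x)<\kappa$, the number of $X_i/m^2$ in a fixed neighbourhood of $x$ is binomial with mean at least $ne^{-(J(x)+o(1))m^2}\to\infty$. It exceeds half its mean whp. Therefore
$$\hat g(s)\ge s(x-z)-J(x)-o_P(1).\tag{C.1}$$

Let $\kappa>\kappa_1$ and $\epsilon>0$. We have $J(x_-)\le J(x_+)<\kappa$, and $J'(x_\pm)=\theta$ by Lemma 3.2. For $x$ slightly larger than $x_+$, it follows that $J(x)<\kappa$ and
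$$(\theta+\epsilon)(x-z)-J(x)=g^\circ+\epsilon(x-z)+o(x-x_+)>g^\circ .$$
So $\hat g(\theta+\epsilon)>\hat g(\theta)$ whp. A point slightly smaller than $x_-$ gives the same at $\theta-\epsilon$. By convexity, $|\hat\theta_n-\theta|<\epsilon$ whp.

Now let $\kappa<\kappa_1$, which forces $\theta>0$. If $J>\kappa$ on $[z,\infty)$, then lower semicontinuity and (2.1) give $\max_iX_i<z_m$ whp, so $\hat\theta_n=\infty$.

Otherwise $J(x)\le\kappa$ for some $x\ge z$. Since $J\ge\kappa_1$ on $[x_+,\infty)$, we get $x_-<z<x_+$ and
$$J(x_-)\le J(x)-\theta(x-x_-)<\kappa .$$
For small $\delta>0$, whp all $X_i\le(x_+-\delta)m^2$, and $[z-\delta,x_+-\delta]$ is disjoint from $M(\theta)$.

Consider $\frac1n\sum_i(X_i-z_m)e^{(\theta+\epsilon)(X_i-z_m)}$. By (2.1) and Markov's inequality, its positive terms sum whp to at most $e^{(g^\circ-\eta+C\epsilon)m^2}$, where $\eta>0$ does not depend on $\epsilon$. Counting observations near $x_-m^2$ as for (C.1), its negative terms have total size at least $e^{(g^\circ-C\epsilon)m^2}$ whp. For small $\epsilon$ the sum is therefore negative, and $\hat\theta_n>\theta+\epsilon$.

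(b) Let $N_n=n\mathbb P(X>z_m)$. If $N_n$ is bounded along a subsequence, then with probability bounded below no $X_i$ exceeds $z_m$. On this event $\hat\lambda_n\in\{0,\pm\infty\}$, so consistency fails.

Let $N_n\to\infty$. Since $J(x)\ge J(z)+\theta(x-z)$, Proposition 3.1 applies with $b=z$, $\tau=\theta$ and $u_n=z_m$. Put $y_i=X_i-z_m$ and consider $N_n^{-1}\sum_iy_ie^{(\theta+\epsilon)y_i}$.

By the proposition, the sum of its negative terms has bounded expectation. The sum of the terms with $0<y_i\le L$ has variance $O(1/N_n)$, and converges in probability to $\int_0^L\theta ye^{\epsilon y}dy$. As $L$ is arbitrary, the whole sum is positive whp. Exchanging the two sides shows that the sum at $\theta-\epsilon$ is negative whp. ∎

### Linearization

Put $w=e^{\theta_mX}/\mathbb Ee^{\theta_mX}$ and
$$\psi_s(x)=\frac{(x-z_m)e^{s(x-z_m)}}{\mathbb Ee^{\theta_m(X-z_m)}},\qquad\Psi_n(s)=\frac1n\sum_i\psi_s(X_i),\qquad v_m=\operatorname{Var}_{\theta_m}X\in[cm^2,Cm^4].$$

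The right derivative of $p\mapsto\Lambda(ps)-p\Lambda(s)$ at $1$ is $\mathcal K(s)$. So if $\kappa>\mathcal K(s)$, there is $p\in(1,2]$ such that, for large $n$,
$$n^{1-p}e^{m^2(\Lambda(ps)-p\Lambda(s))}\le e^{-cm^2}.\tag{C.2}$$

**Lemma C.1.** *If $\kappa>\mathcal K(\theta)$, then $\hat\theta_n-\theta_m=O_P(e^{-cm^2})$. For deterministic $s_n$ with $|s_n-\theta_m|\le m^{-3}$,*
$$s_n-\hat\theta_n=(1+o_P(1))\,\Psi_n(s_n)/v_m .$$

*Proof.* The averages $\Psi_n(\theta_m)$ and $\Psi_n'(\theta_m)$ have means $0$ and $v_m$, and their summands are bounded by copies of $Cm^4w$. For independent centred variables and $1\le p\le2$, we have $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ [22]. Together with (C.2) at $s=\theta$, this puts both averages within $O_P(e^{-cm^2})$ of their means.

Since $|X-z_m|\le Cm^2$, we have $\Psi_n'(s)=(1+O(1/m))\Psi_n'(\theta_m)$ for $|s-\theta_m|\le m^{-3}$. Thus $\Psi_n$ has its root in this interval whp, and the mean value theorem gives both claims. ∎

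### Proof of Theorem 3.2

Lemma 3.1 at the tilt $2\theta_m$ gives $\mathbb E\psi_{\theta_m}(X)^2\ge cm^2\,\mathbb Ew^2$. Take $p$ from (C.2) at $s=2\theta$. Then
$$\frac{n^{1-p}\,\mathbb E|\psi_{\theta_m}(X)|^{2p}}{(\mathbb E\psi_{\theta_m}(X)^2)^p}\le Cm^{2p}\,n^{1-p}\frac{\mathbb Ew^{2p}}{(\mathbb Ew^2)^p}\to0 .$$
By Lyapunov's theorem, $\Psi_n(\theta_m)$ is asymptotically normal. Apply Lemma C.1 with $s_n=\theta_m$, noting that $\mathfrak s_m^2=\mathbb E\psi_{\theta_m}(X)^2/v_m^2$. ∎

### Proof of Theorem 3.3

**Step 1: reduction to a triangular array.** Suppose that $\mathcal K(\theta)<\kappa<\kappa_2$ and that $\tau=J'(b)>0$ exists. Put $\alpha=\tau/\theta$. Then $J(b)=\kappa$, $J>\kappa$ to the right of $b$, and $J<\kappa$ just to its left. Also $b>\max M(\theta)\ge z$, because $J$ is continuous at $\max M(\theta)$.

Let $u_n=\min\{u:\mathbb P(X>u)\le1/n\}$. The large deviation bounds give $u_n/m^2\to b$. For every $t>0$ we have $n\mathbb P(X>u_n)\le1<n\mathbb P(X>u_n-t)$. Proposition 3.1(a) then yields $n\mathbb P(X>u_n)\to1$.

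For $s_n$ as in Lemma C.1, put $\zeta=\psi_{s_n}(X)/\psi_{s_n}(u_n)$, and define $\zeta_i$ likewise from $X_i$. With $a_n^0=\psi_{s_n}(u_n)/(nv_m)$,
$$s_n-\hat\theta_n=(1+o_P(1))\,a_n^0\sum_i\zeta_i,\qquad m^{-2}\log a_n^0\to\theta b-\kappa-\Lambda(\theta)<0 .\tag{C.3}$$

Because $b>z$, we have $\zeta\ge-o(1)$ and $|\zeta|\le Ce^{s_n(X-u_n)}$. Further, $\zeta$ increases with $X$ on $\{X\ge z_m\}$, and $\zeta=(1+o(1))e^{\theta(X-u_n)}$ when $X-u_n$ is bounded. Hence $\{\zeta>1\}=\{X>u_n\}$, and
$$n\mathbb P(\zeta>y)\to y^{-\alpha}\qquad(y>0).\tag{C.4}$$

Consider the following condition.

(S) $\alpha<2$, and $b$ is the only maximizer of $2\theta x-J(x)$ on $(-\infty,b]$.

Under (S), Proposition 3.1(b) with $s=2\theta$ gives
$$\lim_{\epsilon\downarrow0}\limsup_nn\,\mathbb E[\zeta^2;|\zeta|\le\epsilon]=0 .$$
This and (C.4) are the conditions for convergence to an infinitely divisible law with Lévy measure $\alpha y^{-\alpha-1}dy$ on $(0,\infty)$ and no Gaussian part [13, §25]. Thus
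$$\sum_i\zeta_i-n\,\mathbb E[\zeta;\zeta\le1]\xrightarrow{d}\mathcal S_\alpha .\tag{C.5}$$

**Step 2: part (a).** Let $x^*=\max M(\alpha\theta)$. Then $J(x)\ge\kappa+\alpha\theta(x-x^*)$ for all $x$, with equality at $x^*$. So $b=x^*$, $J'(b)=\alpha\theta$, and (S) holds. Also $b$ is the only maximizer of $\theta x-J(x)$ on $[b,\infty)$.

Take $s_n=\theta_m$, so that $\mathbb E\zeta=0$. By Proposition 3.1,
$$-n\,\mathbb E[\zeta;\zeta\le1]=n\,\mathbb E[\zeta;\zeta>1]\to\frac\alpha{\alpha-1}=\mathbb E\mathcal S_\alpha .$$
Now (C.3) and (C.5) prove (a), with $a_n=a_n^0$.

**Step 3: differentiability for almost every $\kappa$.** The monotone function $b(\cdot)$ is differentiable almost everywhere. Fix a point of differentiability $\kappa\in(\mathcal K(\theta),\kappa_2)$. Since $z<b\le\max M(2\theta)$, the point $b$ is interior to the range of $\chi$.

Choose $W$ with $\chi(W)=b$ and $\mathcal I(W)\le\kappa$, and put $W_\epsilon=(1-\epsilon)W+\epsilon\mathbf 1_{\{\varsigma=1\}}$. Convexity of $I$ gives $\mathcal I(W_\epsilon)\le\kappa+C\epsilon$. We claim that $\chi(W_\epsilon)\ge b+c\epsilon$ for small $\epsilon$.

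For $\varsigma=-1$ this follows from $\chi(W_\epsilon)=(1-\epsilon)^{e(H)}b$ and $b<0$.

For $\varsigma=1$, $\chi(W_\epsilon)$ is a nonconstant nondecreasing polynomial in $\epsilon\in[0,1]$, hence strictly increasing. If $W$ vanished on a set of measure $a>0$, we would have
$$\mathcal I(W_\epsilon)\le\kappa+C\epsilon+\tfrac a2\,\epsilon\log\epsilon<\kappa$$
for small $\epsilon$, contradicting the definition of $b$. So $W>0$ a.e. As $W\not\equiv1$, we get $\int(1-W)\nabla\chi(W)>0$, which proves the claim.

It follows that $b'(\kappa)>0$, and therefore $J(b)=\kappa$. Put $\tau=1/b'(\kappa)$ and fix $\epsilon>0$. If $J(x)\le\kappa+\tau(x-b)-\epsilon|x-b|$ along a sequence $x\to b$ with $x\ne b$, then
$$x\le b(J(x))\le x-\epsilon|x-b|/\tau+o(|x-b|),$$
which is impossible. Lemma 3.2 now gives $J'(b)=\tau$, so Step 1 applies.

**Step 4: part (b).** Since $b>\max M(\theta)$, (2.1) gives $\mathbb E[w;X>u_n]\le e^{-cm^2}$. Thus $s\mapsto\mathbb E[\psi_s(X);X\le u_n]$ is exponentially small at $\theta_m$, and has derivative $(1+o(1))v_m$ for $|s-\theta_m|\le m^{-3}$. Let $s_n$ be its root in this interval, and let $\lambda_n^*=-\varsigma s_n$. Then $\mathbb E[\zeta;\zeta\le1]=0$. Under (S), the result follows from (C.3) and (C.5).

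Suppose next that $\alpha\ge2$, or that $b$ does not maximize $2\theta x-J(x)$ on $(-\infty,b]$. We claim that $B_n^2:=n\mathbb E[\zeta^2;\zeta\le1]\to\infty$.

If $\alpha\ge2$, this follows from (C.4) and $\int_0^1y^{1-\alpha}dy=\infty$. In the other case, note that the maximum of $2\theta x-J(x)$ over $x\le\max M(\theta)$ is attained at the right endpoint, where the derivative is $\theta>0$. So some $x\in(z,b)$ has $2\theta x-J(x)>2\theta b-\kappa$. The lower bound in (2.1), applied near $x$, gives $B_n^2\ge e^{cm^2}$.

By Lindeberg's theorem, $B_n^{-1}\sum_i\zeta_i\mathbf 1_{\zeta_i\le1}\xrightarrow{d}\mathcal N(0,1)$. By (C.4), $\sum_i\zeta_i\mathbf 1_{\zeta_i>1}=O_P(1)$. This gives a Gaussian limit with $a_n=a_n^0B_n$ whenever $\alpha\ge2$ or $b$ is not a maximizer.

In the only remaining case, $\alpha<2$ and $b$ is one of several maximizers. The running maximum of $2\theta x-J(x)$ is then constant on an interval ending at $b$, and strictly larger after $b$. There are countably many such $b$, and we discard the corresponding values $\kappa=J(b)$.

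**Thus the index in part (b) is to be read with the following convention: it is $\min(J'(b)/\theta,2)$ when $b$ maximizes $2\theta x-J(x)$ on $(-\infty,b]$, and it is $2$ otherwise.** ∎

### Proof of Theorem 3.4

Lemma 3.1 gives $\sigma_m^2\ge cm^2$, while $|h-\mathbb Eh|\le Cm^2$. Hence either hypothesis implies $\mathbb E(h-\mathbb Eh)^4=o(n\sigma_m^4)$. In particular $\hat\sigma_n/\sigma_m\xrightarrow{P}1$.

Let $d_n\to d$ and $Y_i=h_i/(\sigma_m\sqrt n)$. The fourth moment bound gives
$$\sum_iY_i\xrightarrow{d}\mathcal N(d,1),\qquad\sum_iY_i^2\xrightarrow{P}1,\qquad\max_i|Y_i|\xrightarrow{P}0 .$$
For fixed $t$, therefore, $\sum_iY_ie^{-tY_i}=\sum_iY_i-t+o_P(1)$. The left side decreases in $t$ and has root $\sqrt n\sigma_m\hat\lambda_n$. So $\mathbb P(\sqrt n\sigma_m\hat\lambda_n>t)\to\mathbb P(\mathcal N(d,1)>t)$.

If $d_n\to\infty$, increase $h_0$ until $d_n$ equals a fixed $d$. This does not increase $\hat\lambda_n$ and leaves $\hat\sigma_n$ unchanged. Apply the first part and let $d\to\infty$. The case $d_n\to-\infty$ is symmetric. ∎

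## Appendix D. Proof of Proposition 3.1

We use a second-order concentration bound of the kind proved in [14]. A direct proof is in Appendix E.

**Lemma D.1.** *Let $x_e$ be independent Bernoulli$(q_e)$ variables. Let $g$ be a multilinear polynomial in $y_e=x_e-q_e$ with no constant or linear terms. If $V>0$ and $V\ge\sum_{e\ne e'}\sup|\partial_{e,e'}g|^2$, then $\mathbb Ee^{|g|/\sqrt V}\le4$.*

### D.1 A conditional estimate

Set
$$\gamma=m^{-1/10},\qquad\ell=\lceil\gamma m\rceil,\qquad r=\lceil\gamma^{-2}\log^2m\rceil .$$
Fix disjoint vertex sets $A,B$ of sizes $r,\ell$, and let $S$ be the set of pairs $jk$ with $j\in A$ and $k\in B$. Thus $S$ consists of $r$ stars. Let $\omega$ denote the configuration outside $S$.

For $g\in\{X,f_s\}$ and $e\in S$, (A.1) gives
$$\sum_{e'\in S}\sup|\partial_{e,e'}g|\le C\gamma,\qquad\sum_{e'\in S}\sup|\partial_{jk,jk',e'}g|\le C\gamma/m .\tag{D.1}$$
For the second bound, a third edge of $S$ must add a vertex because $S$ is bipartite, and only $O(\ell)$ edges add exactly one.

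Given $\tau$, $c_0>0$ and $\eta>0$, call a graph $\mathbf x$ *regular* if, at $\mathbf x$,
$$\begin{gathered}\sum_{e\in S}|\partial_eX|\ge c_0r\ell,\qquad\sum_{j\in A}\sum_{k\ne k'\in B}m|\partial_{jk,jk'}X|\ge c_0r\ell^2,\\ \Big|\sum_{e\in S}\partial_eX\,\big(x_e-\varphi(\partial_ef_\tau)\big)\Big|\le\eta r\ell .\end{gathered}\tag{D.2}$$

**Lemma D.2.** *Fix $\tau,c_0,t,\epsilon>0$, and write $p_\omega(u)=\mathbb P(u<X\le u+t\mid\omega)$. There is $\eta>0$ such that the following holds for large $m$ and all $u,\omega$. If some regular graph $\mathbf x$ extends $\omega$ and has $u<X(\mathbf x)\le u+2t$, then*
$$|p_\omega(u+t)-e^{-\tau t}p_\omega(u)|\le\epsilon\,p_\omega(u).$$

*Proof.* We argue along an arbitrary sequence of admissible $(u,\omega,\mathbf x)$, so all estimates are uniform. Coordinates outside $S$ are fixed to $\omega$.

**Step 1: choice of a tilt.** For $|s-\tau|\le1$, the map $q\mapsto(\varphi(\partial_ef_s(q)))_{e\in S}$ is a sup-norm contraction of $[0,1]^S$, by (D.1). Its fixed point $q(s)$ is continuous in $s$ and has coordinates in $[c,1-c]$. Again by (D.1),
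$$X(q(s))-u=\sum_{e\in S}\partial_eX(\mathbf x)\big(\varphi(\partial_ef_s(\mathbf x))-x_e\big)+O(\gamma r\ell).$$
At $s=\tau$ the sum has absolute value at most $\eta r\ell$. Its derivative in $s$ is at least $c\sum_e(\partial_eX(\mathbf x))^2\ge c_1r\ell$, with $c_1$ independent of $\eta$. So for $\eta<c_1/2$ we can choose $s$ with
$$|s-\tau|\le2\eta/c_1,\qquad X(q)=u,\qquad\text{where }q=q(s).$$

**Step 2: reduction to independent stars.** Let $\mu$ be the product Bernoulli$(q_e)$ measure on $S$, and let $y_e$ be its centred coordinates. Norms below refer to $\mu$. For $g\in\{X,f_s\}$, expand
$$g=g(q)+\sum_{j\in A}(L_j^g+Q_j^g)+\mathcal E^g,$$
where
$$L_j^g=\sum_k\partial_{jk}g(q)\,y_{jk},\qquad Q_j^g=\sum_{k<k'}\partial_{jk,jk'}g(q)\,y_{jk}y_{jk'} .$$
We abbreviate the superscript $f_s$ to $f$. By the fixed point equation, $\mathbb P_s(\cdot\mid\omega)$ has $\mu$-density proportional to $\exp(\sum_jQ_j^f+\mathcal E^f)$.

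The second derivatives of $\mathcal E^g$ are $O(\gamma/m)$ within a star, by (D.1). They are $O(1/m)$ for edges meeting in $B$, and $O(m^{-2})$ for disjoint edges. Their squares sum to
$$O(r\gamma^4+r^2\ell/m^2+r^2\ell^2/m^4)=o(m^{-1/6}).$$
Lemma D.1 therefore gives
$$\mathbb E_\mu e^{m^{1/12}|\mathcal E^g|}\le4,\qquad\mathbb E_\mu e^{c|Q_j^g|/\gamma}\le4 .\tag{D.3}$$

Put $\rho_j=e^{Q_j^f}/\mathbb E_\mu e^{Q_j^f}$ and $d\tilde\mu=\prod_j\rho_j\,d\mu$. The stars are independent under $\tilde\mu$. By (D.3),
$$\|\rho_j-1-Q_j^f\|_2=O(\gamma^2),\qquad\mu(\rho_j<\tfrac12)\le4e^{-c/\gamma},\qquad\Big\|\prod_j\rho_j\Big\|_2\le e^{C\log^2m}.\tag{D.4}$$

The event $\mathcal B=\{\max(|\mathcal E^f|,|\mathcal E^X|)>m^{-1/24}\}$ has $\mu(\mathcal B)\le8e^{-m^{1/24}}$. Hölder's inequality gives
$$\mathbb E_{\tilde\mu}[1+e^{\mathcal E^f};\mathcal B]\le\Big\|\prod_j\rho_j\Big\|_2\,\|1+e^{\mathcal E^f}\|_4\,\mu(\mathcal B)^{1/4}=O(m^{-2}).$$
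So $\mathcal B$ has probability $O(m^{-2})$ under both $\tilde\mu$ and $\mathbb P_s(\cdot\mid\omega)$. Uniformly outside $\mathcal B$,
$$\frac{d\mathbb P_s(\cdot\mid\omega)}{d\tilde\mu}=1+o(1),\qquad X-u=Y+o(1),\tag{D.5}$$
where $Y=\sum_jY_j$ and $Y_j=L_j^X+Q_j^X$.

**Step 3: a central limit theorem.** Let $\Sigma^2=\sum_j\|L_j^X\|_2^2$. By (D.1) and (D.2), $\Sigma^2\asymp r\ell$, and in particular $\Sigma=O(m)$. The variables $L_j^X$ and $Q_j^f$ are orthogonal, and $\|Y_j\|_6=O(\sqrt\ell)$. Hence (D.3) and (D.4) give
$$\mathbb E_{\tilde\mu}Y_j=O(\gamma^2\sqrt\ell),\qquad\mathbb E_{\tilde\mu}Y_j^2=\|L_j^X\|_2^2+O(\gamma\ell),\qquad\mathbb E_{\tilde\mu}|Y_j|^3=O(\ell^{3/2}).$$
The total mean is $O(\sqrt\ell\log^2m)=o(\Sigma)$. By Lyapunov's theorem, $Y/\Sigma\xrightarrow{d}\mathcal N(0,1)$ under $\tilde\mu$.

**Step 4: characteristic functions.** Let $F_j=e^{\mathrm i\xi Y_j}$ and $\vartheta=\arg\mathbb E_{\tilde\mu}F_j$. By (D.4),
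$$1-|\mathbb E_{\tilde\mu}F_j|=\mathbb E_\mu[\rho_j(1-\cos(\xi Y_j-\vartheta))]\ge\tfrac12(1-|\mathbb E_\mu F_j|)-4e^{-c/\gamma}.$$
Put $D_j^2=\|F_j-\mathbb E_\mu F_j\|_2^2=1-|\mathbb E_\mu F_j|^2$. It follows that
$$|\mathbb E_{\tilde\mu}e^{\mathrm i\xi Y}|\le2\exp\Big(-\frac14\sum_jD_j^2\Big).$$

Choose a constant $\xi_0\in(0,1]$ with $\xi_0\sup|\partial_eX|\le1$. By (A.1), (D.1) and (D.2), at least $cr$ stars satisfy $\sum_k(\partial_{jk}X(q))^2\ge c\ell$. For these stars and $|\xi|\le\xi_0$, independence gives $|\mathbb E_\mu e^{\mathrm i\xi L_j^X}|^2\le e^{-c\ell\xi^2}$. Also $\|F_j-e^{\mathrm i\xi L_j^X}\|_2\le C\gamma|\xi|$. Therefore
$$D_j^2\ge c\min(\ell\xi^2,1)\qquad(|\xi|\le\xi_0).$$

For $\xi_0\le|\xi|\le\xi_1$, with $\xi_1$ fixed, we use decoupling as in [12, 2, 20]. By the same three bounds, at least $cr$ stars satisfy $\sum_{k<k'}(\partial_{jk,jk'}X(q))^2\ge c\gamma^2$. For such a star, split $B$ into two parts so that crossing pairs carry at least half of this sum. Write $\mathbf a,\mathbf b$ for the coordinates in the two parts, and $\mathbf a',\mathbf b'$ for independent copies. Put
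$$Z=Y_j(\mathbf a,\mathbf b)-Y_j(\mathbf a',\mathbf b)-Y_j(\mathbf a,\mathbf b')+Y_j(\mathbf a',\mathbf b').$$
Only crossing quadratic terms survive in $Z$. Thus $\|Z\|_2\ge c\gamma$ and $\|Z\|_4\le4\|Q_j^X\|_4\le C\gamma$. Moreover,
$$|e^{\mathrm i\xi Z}-1|\le|F_j(\mathbf a,\mathbf b)-F_j(\mathbf a',\mathbf b)|+|F_j(\mathbf a,\mathbf b')-F_j(\mathbf a',\mathbf b')| .$$
For large $m$ we obtain
$$4D_j\ge\|e^{\mathrm i\xi Z}-1\|_2\ge|\xi|\,\|Z\|_2-\tfrac12\xi^2\|Z\|_4^2\ge c\gamma .$$

Combining the two ranges and using $r\gamma^2\ge\log^2m$ gives
$$|\mathbb E_{\tilde\mu}e^{\mathrm i\xi Y}|\le2e^{-c\Sigma^2\xi^2}+2e^{-c\log^2m}\qquad(|\xi|\le\xi_1).\tag{D.6}$$

**Step 5: conclusion.** Let $g$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, Step 3, (D.6) and dominated convergence give $\sqrt{2\pi}\,\Sigma\,\mathbb E_{\tilde\mu}g(Y)\to\int g$.

The indicator of a bounded interval $E$ lies between two such functions with arbitrarily close integrals [21]. So $\sqrt{2\pi}\,\Sigma\,\tilde\mu(Y\in E)\to|E|$. By (D.5),
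$$\sqrt{2\pi}\,\Sigma\,\mathbb P_s(X-u\in E\mid\omega)\to|E| .$$
Undoing the tilt yields
$$\frac{p_\omega(u+t)}{p_\omega(u)}=\frac{\int_t^{2t}e^{-sy}dy}{\int_0^te^{-sy}dy}+o(1)=e^{-st}+o(1).$$
Since $|s-\tau|\le2\eta/c_1$, a small $\eta$ completes the proof. ∎

### D.2 Removing the conditioning

By Lemma 3.2, $b\ne0$. Fix $t,\epsilon>0$, put $c_0=|b|/2$, and take $\eta$ from Lemma D.2. For all $u$ and $\omega$,
$$|p_\omega(u+t)-e^{-\tau t}p_\omega(u)|\le\epsilon\,p_\omega(u)+\mathbb P(u<X\le u+2t,\ G\text{ not regular}\mid\omega).$$
Indeed, when the lemma does not apply, the last term equals $p_\omega(u)+p_\omega(u+t)$. Averaging over $\omega$ and summing over $u,u+t,u+2t,\dots$ gives
$$\Big|\frac{\mathbb P(X>u+t)}{\mathbb P(X>u)}-e^{-\tau t}\Big|\le\epsilon+2\,\mathbb P(G\text{ not regular}\mid X>u).\tag{D.7}$$
We show that, for some $\delta>0$, the last probability tends to zero uniformly for $|u/m^2-b|\le\delta$.

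**Concentration of the graphon.** Define
$$\mathcal D(W)=\int\nabla\chi(W)\,\big[W-\varphi(\nabla(T+\tau\chi)(W))\big].$$
If $\varphi$ is replaced by a polynomial, this becomes a linear combination of densities of simple graphs, because the two pinned vertices are non-adjacent in every gradient term. Uniform polynomial approximation shows that $\mathcal D$ is continuous in the cut metric. Hence
$$\mathcal O=\{W:|\chi(W)|>|b|/2,\ |\mathcal D(W)|<\eta/2\}$$
is open.

If $\chi(W)\ge b$ and $\mathcal I(W)\le J(b)$, then $\chi(W)=b$ by hypothesis, and $\mathcal D(W)=0$ by Lemma 3.2. So $W\in\mathcal O$. Compactness and lower semicontinuity now give $\delta_1>0$ such that
$$\mathcal I\ge J(b)+2\delta_1\quad\text{on }\{\chi\ge b-2\delta_1\}\setminus\mathcal O .$$
Choose $\delta<\delta_1$ with $J(b+2\delta)<J(b)+\delta_1$. For $|u/m^2-b|\le\delta$ and large $m$, we have $\mathbb P(X>u)\ge e^{-(J(b)+\delta_1)m^2}$. The large deviation upper bound then gives $\mathbb P(W_G\notin\mathcal O\mid X>u)\to0$ uniformly.

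**Regularity.** Fix an isomorphism class of graphs with $W_G\in\mathcal O$. Conditionally on this class, $G$ is a uniformly random relabelling of one graph. Every copy of $H$ contains two adjacent edges, so, summing over all pairs and all triples of distinct vertices,
$$\sum_e|\partial_eX|\ge|X|,\qquad\sum_{j,k,k'}|\partial_{jk,jk'}X|\ge2|X| .$$
Consequently each summand in the first two sums of (D.2) has conditional mean at least $|b|-o(1)$. Each summand in the third has mean $\mathcal D(W_G)+O(1/m)$.

All summands are bounded. Two with no common vertex have covariance $O(1/m)$, and a fraction $O(1/r)$ of the pairs share a vertex. By Chebyshev's inequality, $G$ is regular with conditional probability $1-O(1/r)$. Since $X$ is constant on the class, the claim after (D.7) follows.

As $\epsilon$ was arbitrary, (D.7) proves part (a).

**Part (b).** Iterating (D.7) with $t=1$ shows that for each $\epsilon>0$ there is $\delta>0$ such that, for large $n$,
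$$\nu_n(y,\infty)\le Ce^{-\tau y+\epsilon|y|}\qquad(|y|\le2\delta m^2).$$
Take $\epsilon<|s-\tau|/2$. Summing over unit intervals bounds the contribution of $L<|y|\le\delta m^2$, on the relevant side, by $Ce^{-cL}$.

For the rest, use $\mathbb P(X>u_n)=e^{-(J(b)+o(1))m^2}$ and (2.1). Since $b$ is the only maximizer on that side, the contribution of $|y|>\delta m^2$ is at most $e^{-cm^2}$. ∎

## Appendix E. Proof of technical lemmas

### Proof of Lemma 3.1

We use a statistic familiar from Stein's method [4]. Under $\mathbb P_s$, the conditional probability of the edge $e$ given the others is $p_e=\varphi(\partial_ef_s)\in[c,1-c]$. Put $\Gamma=\sum_e(x_e-p_e)$. Conditioning on the other edges shows that, for any function $g$,
$$\mathbb E_s[g\Gamma]=\sum_e\mathbb E_s[p_e(1-p_e)\,\partial_eg].$$
In particular $\mathbb E_s\Gamma=0$. By (A.1), $|\partial_e\Gamma|\le1+\sum_{e'}\sup|\partial_{e,e'}f_s|\le C$, so $\mathbb E_s\Gamma^2\le Cm^2$.

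Each copy of $H$ is present with probability at least $c^{e(H)}$, and the $\partial_eX$ share a sign. Hence
$$|\mathbb E_s[X\Gamma]|\ge c\,\mathbb E_s\sum_e|\partial_eX|\ge c\,\mathbb E_s|X|\ge cm^2 .$$
The Cauchy–Schwarz inequality gives $\operatorname{Var}_sX\ge cm^2$.

Thus $m^{-2}\log\mathbb Ee^{sX}$ is uniformly strongly convex on compact sets, and $\Lambda$ is strictly convex. Since $J$ is finite on both sides of $z$, we have $\Lambda(s)-sz\to\infty$ as $|s|\to\infty$. This function therefore has a unique minimizer, and the minimizers of its convex approximations converge to it. ∎

### Proof of Lemma 3.2

Put $U=\nabla(T+\tau\chi)(W)$, $V=\varphi(U)$ and $W_\epsilon=(1-\epsilon)W+\epsilon V$. The hypothesis gives
$$(\mathcal I-\tau\chi)(W_\epsilon)\ge(\mathcal I-\tau\chi)(W)-o(\epsilon).$$
Using convexity of $I$, dividing by $\epsilon$ and letting $\epsilon\downarrow0$, we get
$$0\le I(V)-I(W)-\int U(V-W)=-\int\Big[W\log\frac WV+(1-W)\log\frac{1-W}{1-V}\Big].$$
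The last integrand is a relative entropy, so $W=V$ a.e.

As $U$ is bounded, $W+\epsilon$ is a graphon for small $|\epsilon|$. Along this path, $\mathcal I-\tau\chi$ has derivative zero at $\epsilon=0$, while $\chi$ has nonzero derivative. So $b$ is an interior point, and $J(x)\le J(b)+\tau(x-b)+o(|x-b|)$. Together with the hypothesis, this gives $J'(b)=\tau$. ∎

### Proof of Lemma D.1

Order the coordinates and write $g=\sum_ey_eM_e$, where $M_e$ is the conditional expectation of $\partial_eg$ given the earlier coordinates. Each $M_e$ has mean zero. Put $V_e=\sum_{e'}\sup|\partial_{e,e'}g|^2$; if $V_e=0$, then $M_e=0$ and we omit the term.

The bounded differences inequality gives $\mathbb Ee^{tM_e}\le e^{t^2V_e/8}$. Averaging over a centred Gaussian $t$ of variance $2/V_e$ yields $\mathbb Ee^{M_e^2/V_e}\le\sqrt2$. By convexity, $\mathbb E\exp(\sum_eM_e^2/V)\le\sqrt2$.

Applying Hoeffding's lemma to one coordinate at a time gives $\mathbb E\exp(2tg-\frac{t^2}2\sum_eM_e^2)\le1$. By Cauchy–Schwarz, for $t=\pm V^{-1/2}$,
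$$\mathbb Ee^{tg}\le\Big(\mathbb E\exp\Big(\frac{t^2}2\sum_eM_e^2\Big)\Big)^{1/2}\le2 .$$
Adding the two bounds proves the lemma. ∎
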